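\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\large\bf Lower bounds and a $7/16$ saturation exponent for Bernstein sieve estimation with interval-censored case-cohort data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With interval-censored data, the cumulative baseline hazard is often estimated by a Bernstein polynomial with ordered coefficients. Xiao and Long (2025) combine this sieve with a deep neural network for case-cohort studies. We determine how far their convergence rate can be improved. Over nondecreasing baselines with $r$ bounded derivatives, the worst-case $L^2$ approximation error at degree $m$ has exact order $m^{-\min(r,7/2)/2}$. We then consider logarithmic transformation models with separated examination times spread over the study period. Under mild restrictions on the degree, the sieve adds a stochastic error of order $(m\log n)^{1/4}n^{-1/2}$. For a strictly increasing cubic baseline whose hazard vanishes at one point, no degree $m\le n$, even one chosen by an oracle, gives an error of smaller order than $(\sqrt{\log n}/n)^{7/16}$, provided the covariate model is simple enough to allow a faster rate. The bound is attained when the fitted covariate functions are uniformly bounded. In that case monotone polynomials with unordered coefficients converge polynomially faster. An example with covariate-dependent examinations shows that the sieve bias can pass in full to the network. In particular, both assertions of Theorem 2 of Xiao and Long fail as stated.
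\end{abstract}

\section{Introduction}

In many cohort studies a failure is detected only at periodic examinations, so its time is interval-censored. When covariates are costly, the case-cohort design (Prentice, 1986) measures them on a random subcohort and on the cases. A regression analysis of such data must estimate a nondecreasing cumulative baseline hazard $\Lambda_0$. A convenient device is to expand it in the Bernstein basis of degree $m$ and to order the coefficients.

Zhou, Hu and Sun (2017) used this sieve for interval-censored data, and Zhou, Zhou and Cai (2017) brought it to case-cohort studies. For an $r$ times differentiable baseline, their error bounds have the form $m^{-r/2}+(m/n)^{1/2}$. McLain and Ghosh (2013) obtained the rate $n^{-2/5}$ for a twice differentiable time transformation. Sun and Ding (2023) paired the sieve with a neural network for the covariate effect $g_0$. Rates for network estimators were developed by Schmidt-Hieber (2020), Zhong, Mueller and Wang (2022) and, for current status data, Wu and Zhou (2026). Xiao and Long (2025) studied the combined estimator under case-cohort sampling. With $m$ of order at most $n^\nu$, $0<\nu<1$, their Theorem 2 states that
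\begin{equation}\label{XL}
d(\hat\theta,\theta_0)=O_p(n^{-r\nu/2}+\gamma_n\log^2n),\qquad
\|\hat g-g_0\|=O_p(\gamma_n\log^2n).
\end{equation}
Here $d$ is an $L^2$ distance for $\theta=(\Lambda,g)$, and $\gamma_n$ is the minimax rate for a composite H\"older class. Their lower bound concerns $g$ alone. It leaves open whether the Bernstein term is sharp, and whether some degree makes the whole estimator rate optimal.

Ordered coefficients mean that the fitted hazard has nonnegative Bernstein coefficients. Such polynomials approximate strictly positive smooth functions to high order (Lorentz, 1963; see also Holtz, Nazarov and Peres, 2011). However, a polynomial with a zero close to the interior of the interval needs a high degree before its coefficients become nonnegative (Erd\'elyi and Szabados, 1988). The conditions of Xiao and Long allow the hazard to vanish. On the stochastic side, linear Bernstein smoothers have variance of order $\sqrt m/n$ (Vitale, 1975), and the resolution $\sqrt{m\log n}$ appears in binomial mixture estimation (Vinayak et al., 2019). We know of no earlier result that gives the worst-case approximation order of the ordered sieve for every $r$, or the rate at which its likelihood estimator saturates.

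In this paper we obtain both. The approximation order is $m^{-r/2}$ for $r\le3$ and $m^{-7/4}$ for every $r\ge4$. For logarithmic transformation models with well spread examinations, we bound the stochastic error above and below by $(m\log n)^{1/4}n^{-1/2}$, up to bias and network terms. These two bounds match for $r\ge2$, $m\asymp n^\nu$ with $\nu<2/3$, and uniformly bounded covariate functions. When the network term is at most $n^{-7/16}$, we show that the estimator saturates at $(\sqrt{\log n}/n)^{7/16}$ for a single cubic baseline, simultaneously over all $m\le n$. Finally, we give an example in which $\hat g$ inherits the bias of the sieve. The lower bounds hold for every maximizer and allow unbounded networks.

Section 2 describes the model and the estimator. Section 3 states the approximation and estimation bounds. Section 4 gives the example, and Section 5 concludes. The regularity conditions and all proofs are in the Appendix.

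\section{Model, Data and Estimation}

A cohort has $n$ independent subjects. Given covariates $Z\in[0,1]^p$, the failure time $T$ has survival function $S\{\Lambda_0(t)e^{g_0(Z)}\}$, where $\E g_0(Z)=0$ and
\[
S(y)=\exp\{-G(y)\},\qquad G(y)=\rho^{-1}\log(1+\rho y).
\]
The constant $\rho\ge0$ is known. The values $\rho=0$ and $\rho=1$ give proportional hazards and proportional odds. We rescale the window containing the examinations to $[0,1]$, so that $\Lambda_0(0)>0$. The examination times $U_1<\dots<U_K$ are independent of $T$ given $Z$. If $T$ lies in the $k$th of the $K+1$ resulting intervals, the likelihood contribution is
\[
\pi_\theta=S_{k-1}-S_k,\qquad S_0=1,\quad S_j=S\{\Lambda(U_j)e^{g(Z)}\},\quad S_{K+1}=0.
\]
Covariates are measured with probability $p_s$ for noncases and $p_s+(1-p_s)p_c$ for cases. The weight $w$ is the sampling indicator divided by this probability.

Let $B_{k,m}(x)=\binom mk x^k(1-x)^{m-k}$ and
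\[
\cC_m=\Big\{\sum_{k=0}^m\phi_kB_{k,m}:0\le\phi_0\le\dots\le\phi_m\Big\}.
\]
Degree elevation shows that $\cC_m\subset\cC_{m+1}$. The estimator of Xiao and Long maximizes $\sum_iw_i\log\pi_{\theta,i}$ over $\Lambda\in\cC_m$ with $\sum_k\phi_k\le M_n$ and over $g$ in a class $\cG_n$. We allow any point within $1$ of the supremum. As in their paper, we then replace $(\Lambda,g)$ by $(\Lambda e^{\E g(Z)},g-\E g(Z))$, which leaves the likelihood unchanged. The result is denoted by $\hat\theta_m=(\hat\Lambda_m,\hat g_m)$.

The class $\cG_n$ enters through a number $\eps_n$ that bounds its complexity and its approximation error. For the sparse ReLU networks of Xiao and Long, $\eps_n=\gamma_n\log^2n$. For a correctly specified affine predictor with coefficients in a compact set, $\eps_n=(\log n/n)^{1/2}$. We call $\cG_n$ \emph{bounded} if $\sup_n\sup_{g\in\cG_n}\|g\|_\infty<\infty$.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ or $L^2(P_Z)$, and set
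\[
d^2(\theta,\theta_0)=\|\Lambda-\Lambda_0\|^2+\|g-g_0\|^2.
\]
Under our conditions this is equivalent to the distance in \eqref{XL}, because each examination is an endpoint of the observed interval with probability bounded away from zero.

\section{Theoretical Analysis}

Let $\eta\in(0,1)$ be a lower bound on the gaps between examinations, and let $B$ be a sufficiently large constant. For an integer $r\ge1$, let $\cM^r$ consist of the nondecreasing $\Lambda\in C^r[0,1]$ with
\[
\max_{0\le j\le r}\|\Lambda^{(j)}\|_\infty\le B,\qquad \Lambda(0)\ge1/B,\qquad
\min_{0\le x\le1-\eta}\{\Lambda(x+\eta)-\Lambda(x)\}\ge1/B.
\]
Define $\bar r=\min(r,7/2)$ and
\[
E_m(\Lambda)=\inf_{P\in\cC_m}\|P-\Lambda\|,\qquad b_m=m^{-\bar r/2},\qquad v_{n,m}=(m\log n)^{1/4}n^{-1/2}.
\]
Our main example is the strictly increasing cubic
\[
\Lambda_*(x)=1+(x-\tfrac12)^3,
\]
which belongs to every $\cM^r$. The constants $c,C,m_0$ do not depend on $n$, $m$ or $\Lambda_0$. ``With high probability'' means with probability tending to one, uniformly in $\Lambda_0\in\cM^r$.

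\begin{theorem}\label{th1}
Let $r\ge1$ and $m\ge m_0$.
\begin{enumerate}
\item[(i)] $\sup_{\Lambda\in\cM^r}E_m(\Lambda)\asymp b_m$.
\item[(ii)] $E_m(\Lambda_*)\asymp m^{-7/4}$. The same holds for $\Lambda_*(x)+\delta x$ if $0\le\delta\le c/m$.
\item[(iii)] Some $\Lambda\in\cM^r$, depending on $m$, has $\Lambda'\ge1/2$ and $E_m(\Lambda)\ge c(m\log m)^{-r/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Assume Conditions (A1)--(A4) in the Appendix. With high probability, the following hold simultaneously for the stated degrees.
\begin{enumerate}
\item[(i)] If $\cG_n$ is bounded, then for $m_0\le m\le\min(n^{2/3},\eps_n^{-2})$,
\[
d(\hat\theta_m,\theta_0)\le C(b_m+v_{n,m}+\eps_n).
\]
\item[(ii)] If $r\ge2$ and $0<\nu_1<\nu_2<2/3$ are fixed, then for $n^{\nu_1}\le m\le n^{\nu_2}$,
\[
d(\hat\theta_m,\theta_0)\ge\max\{E_m(\Lambda_0),\ cv_{n,m}-C(b_m+\eps_n)\}.
\]
\end{enumerate}
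\end{theorem}

\begin{theorem}\label{th3}
Assume Conditions (A1)--(A4), with $\Lambda_0=\Lambda_*$ and $\eps_n\le n^{-7/16}$ for large $n$. Put $R_n=(\sqrt{\log n}/n)^{7/16}$. With high probability,
\[
\min_{1\le m\le n}d(\hat\theta_m,\theta_0)\ge cR_n.
\]
If $\cG_n$ is bounded and $m\asymp(n/\sqrt{\log n})^{1/4}$, then also $d(\hat\theta_m,\theta_0)\le CR_n$ with high probability.
\end{theorem}

\begin{theorem}\label{th4}
Assume Conditions (A1)--(A4), with $\cG_n$ bounded. Replace the Bernstein sieve by all nondecreasing polynomials from $[0,1]$ to $[0,2B]$ of degree at most $J\asymp n^{1/(2r+1)}$. With high probability, the resulting estimator satisfies $d(\hat\theta,\theta_0)\le C(n^{-r/(2r+1)}+\eps_n)$.
\end{theorem}

Theorem \ref{th1} shows that the exponent $r\nu/2$ in \eqref{XL} cannot be increased, even over hazards bounded away from zero. It is the correct exponent for $r\le3$ and must be replaced by $7\nu/4$ for $r\ge4$. The obstruction is visible in the cubic. Its hazard has Bernstein coefficients $3\{(k-N/2)^2-N/4\}/\{N(N-1)\}$ in degree $N$, and about $\sqrt N$ of these are negative.

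Now let $r\ge2$, $m\asymp n^\nu$ with $0<\nu<2/3$, and let $\cG_n$ be bounded with $\eps_n=o(b_m+v_{n,m})$. Theorems \ref{th1} and \ref{th2} then show that the worst-case error over $\cM^r$ has exact order
\[
m^{-\min(r,7/2)/2}+(m\log n)^{1/4}n^{-1/2}.
\]
Theorem \ref{th3} covers every data-driven choice of $m\le n$. Its condition on $\eps_n$ holds for affine predictors. It also holds for networks when $\gamma_n\le n^{-a}$ for some $a>7/16$, for example over an additive class with four bounded derivatives. Theorem \ref{th4}, a consequence of DeVore (1977), shows that the loss comes from ordering the coefficients. With $r=4$ and an affine predictor, monotone polynomials already attain $n^{-4/9}$.

\section{An Example}

The second assertion in \eqref{XL} says that the rate of $\hat g$ does not depend on $m$. Consider the proportional odds model with one covariate $Z$, uniform on $[0,1]$, and $g_0=0$. Each subject is examined once. With probability $1/2$ the examination is scheduled by the covariate, $U=Z$. Otherwise $U$ is an independent uniform variable. The sampling probabilities are arbitrary positive constants.

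Let $\cG_n$ be the networks of Xiao and Long for Lipschitz functions, for which $\gamma_n=n^{-1/3}$. They have depth of order $\log n$, sparsity of order $n^{1/3}\log n$, widths between $cn^{1/3}$ and $Cn$, and parameters bounded by one. Their supremum norm may be unrestricted, or capped at any constant that is at least one.

\begin{theorem}\label{th5}
In this example let $\Lambda_0\in\cM^r$ with $r\ge2$, and let $M_n\ge2B(m+1)$. With high probability, for all $m_0\le m\le n$,
\[
\|\hat g_m-g_0\|\ge cE_m(\Lambda_0)-Cn^{-1/3}\log^2n.
\]
\end{theorem}

The example satisfies Conditions (C1)--(C5) of Xiao and Long. Their curvature condition (C6) holds on every uniformly bounded set of centered parameters, by \eqref{curv} below. Take $\Lambda_0=\Lambda_*$, $r=4$ and $\nu=1/6$. Then \eqref{XL} gives $O_p(n^{-1/3}\log^2n)$ for both errors, whereas both are at least $cn^{-7/24}$ with high probability. This choice also respects the restriction, used inside their Lemma 1, that $m+1$ not exceed the network sparsity.

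For capped networks and $m\asymp n^\nu$ with $0<\nu<2/3$, Theorems \ref{th1}, \ref{th2} and \ref{th5} give an exact threshold in this example. The rate $\gamma_n\log^2n$ holds for $\hat g_m$ uniformly over $\cM^r$ if and only if $\nu\ge2/(3\bar r)$. By Theorem \ref{th1}(iii), the condition $\nu\ge2/(3r)$ remains necessary for uniformity over hazards that are at least $1/2$.

\section{Concluding Remarks}

Over baselines whose hazard may vanish, the ordered Bernstein sieve behaves as though it could use at most three and a half derivatives. Raising the degree reduces the bias but lets the likelihood fit more noise, and the two effects balance at the exponent $7/16$. Imposing monotonicity on the polynomial itself removes this limit.

Some questions remain. Our upper bounds need bounded covariate functions, and we do not know whether they hold for unbounded networks. For $\nu\ge2/3$ we have not determined the exact error. The transfer of bias in Theorem \ref{th5} uses examination times that depend on the covariate, and it may be weaker under independent examinations. Nothing here contradicts the consistency theorem or the minimax lower bound of Xiao and Long.

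\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 113--150.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2340--2381.

DeVore, R. A. (1977). Monotone approximation by polynomials. \emph{SIAM J. Math. Anal.} 8, 906--921.

Erd\'elyi, T. and Szabados, J. (1988). On polynomials with positive coefficients. \emph{J. Approx. Theory} 54, 107--122.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. \emph{Constr. Approx.} 33, 331--363.

Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. \emph{Math. Ann.} 151, 239--251.

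Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 3--17.

McLain, A. C. and Ghosh, S. K. (2013). Efficient sieve maximum likelihood estimation of time-transformation models. \emph{J. Stat. Theory Pract.} 7, 285--303.

Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. \emph{Biometrika} 73, 1--11.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

Sun, T. and Ding, Y. (2023). Neural network on interval-censored data with application to the prediction of Alzheimer's disease. \emph{Biometrics} 79, 2677--2690.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proc. 36th International Conference on Machine Learning}.

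Vitale, R. A. (1975). A Bernstein polynomial approach to density function estimation. In \emph{Statistical Inference and Related Topics}, 87--99. Academic Press.

Wu, Y. and Zhou, T. (2026). Convergence rates for neural-network estimation with current-status data. arXiv:2606.10119.

Xiao, Y. and Long, Y. (2025). Deep learning for interval-censored failure time data from case-cohort studies. arXiv:2509.22081.

Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. \emph{Ann. Statist.} 50, 1348--1375.

Zhou, Q., Hu, T. and Sun, J. (2017). A sieve semiparametric maximum likelihood approach for regression analysis of bivariate interval-censored failure time data. \emph{J. Amer. Statist. Assoc.} 112, 664--672.

Zhou, Q., Zhou, H. and Cai, J. (2017). Case-cohort studies with interval-censored failure time data. \emph{Biometrika} 104, 17--29.
\par}

\section*{Appendix: Proofs of Theorems}
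\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Let $\PP_n$ and $\PP$ be the empirical and true laws of one subject's complete data and weight. Write $\pi_0=\pi_{\theta_0}$ and $F_n(\theta)=\PP_nw\log(\pi_\theta/\pi_0)$. Put $\sigma=m^{-1/2}$ and $\BB_mf=\sum_kf(k/m)B_{k,m}$. We abbreviate $d(\theta,\theta_0)$ to $d$, and take $n$ and $m_0$ sufficiently large. The conditions are as follows.

\begin{enumerate}
\item[(A1)] The model of Section 2 holds with fixed $\rho\ge0$ and $p_s,p_c\in(0,1]$, and $\|g_0\|_\infty\le B$.
\item[(A2)] $K\ge1$, and successive examinations are at least $\eta$ apart. For every Borel set $A\subset[0,1]$, $\E\{\sum_k1(U_k\in A)\mid Z\}\ge|A|/B$ and $\E\sum_k1(U_k\in A)\le B|A|$.
\item[(A3)] $\Lambda_0\in\cM^r$, and the coefficient bound used at degree $m$ satisfies $2B(m+1)\le M_n\le\infty$.
\item[(A4)] $\eps_n\to0$ and $n\eps_n^2\ge\log n$. The class $\cG_n$ has a $1/n$-net in supremum norm of log-cardinality $O(n\eps_n^2)$, and it contains some $g_n$ with $\|g_n-g_0\|_\infty=O(\eps_n)$.
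\end{enumerate}

For networks with depth $\asymp\log n$, sparsity $\asymp n\gamma_n^2\log n$ and widths as in Xiao and Long, Lemma 5 of Schmidt-Hieber (2020) bounds the log-cardinality by $Cn\gamma_n^2\log^3n$. The proof of his Theorem 1 gives uniform approximation error $O(\gamma_n)$ when the architecture constants are large enough. Thus (A4) holds with $\eps_n=\gamma_n\log^2n$.

Under these conditions $K$ and $w$ are bounded, $\pi_0\ge c$, and $w$ has mean one given the complete data. Since $\sum_k\phi_k=(m+1)\int\Lambda$, the estimator satisfies
\begin{equation}\label{max}
F_n(\hat\theta_m)\ge F_n(\Lambda,g)-1/n\quad\text{whenever }\Lambda\in\cC_m,\ \textstyle\int\Lambda\le2B,\ g\in\cG_n.
\end{equation}

Fix $D\ge B+2$. If $\cG_n$ is bounded, also require $\|g-\E g\|_\infty\le D-1$ on $\cG_n$. Let $\bar g$ be $g$ truncated to $[-D,D]$, and put $\zeta(g)=(|\bar g|-D+1)_+$. Then $\zeta(g)\le(g-g_0)^2$, and $\zeta(g)=1$ where $g\ne\bar g$. Let $\tau(y)=1-(1+y)^{-1/(1+\rho)}$ and
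\[
\bar d^{\,2}=\|\tau(\Lambda)-\tau(\Lambda_0)\|^2+\|\bar g-g_0\|^2\le d^2.
\]
Because $|S'|\le C\tau'$, the function $S(ye^u)$ is Lipschitz in $(\tau(y),u)$ for $y\ge0$ and $|u|\le D$. Four auxiliary lemmas are proved after the theorems.

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Lower bounds.} Lemma \ref{l1} with $\varphi(y)=y^3$, $x_0=1/2$ and $A=\sigma^3$ gives $E_m(\Lambda_*)\ge c\sigma^{7/2}$. On the window of that lemma, $\delta(x-1/2)$ has norm at most $\delta\sigma^{3/2}$. The bound therefore persists for $\delta\le c\sigma^2$.

Next fix a smooth positive nondecreasing $\Lambda_1$ that is constant on an interval of length $\eta/2$ in $[1/4,3/4]$ and strictly increasing elsewhere. With $\varphi(y)=y-\sin y$, the function $\Lambda(x)=\Lambda_1(x)+\sigma^r\varphi(x/\sigma)$ lies in $\cM^r$. The flat interval contains at least $c/\sigma$ disjoint windows of radius $\sigma$ centered at multiples of $2\pi\sigma$. Lemma \ref{l1} on each of them gives $E_m(\Lambda)^2\ge c\sigma^{2r}$. This proves the lower bounds in (i) and (ii).

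For (iii), let $J=\lceil\{2(r+2)m\log m\}^{1/2}\rceil$ and
\[
\Lambda(x)=1+x+\tfrac12(4\pi J)^{-r}\sin(4\pi Jx).
\]
If $Q$ has degree at most $J$, then $Q-1-x$ keeps one sign on at least $J$ of the $2J$ periods of the sine. Hence $\|Q-\Lambda\|\ge cJ^{-r}$. Any $P\in\cC_m$ with $\|P-\Lambda\|\le1$ has coefficients at most $Cm$. By Lemma \ref{l2} it is within $Cm^{-r}=o(J^{-r})$ of such a $Q$, and (iii) follows.

\emph{Upper bounds.} It suffices to treat $r\le4$. For $r\le2$, Taylor's formula gives $\|\BB_m\Lambda-\Lambda\|_\infty\le C\sigma^r$, and we take $P_m=\BB_m\Lambda$. For $r\in\{3,4\}$, write $\lambda=\Lambda'$ and apply the classical Voronovskaya correction
\[
f=\Lambda-\sigma^2W,\qquad W(x)=x(1-x)\lambda'(x)/2.
\]
The third and fourth central moments of a binomial proportion are $O(\sigma^4)$. Thus $\BB_m\Lambda=\Lambda+\sigma^2W+O(\sigma^r)$ and $\BB_mW=W+O(\sigma^{r-2})$, so $\|\BB_mf-\Lambda\|_\infty\le C\sigma^r$. The function $f$ need not be monotone. Define
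\[
f^*(x)=\max_{y\le x}f(y),\qquad R=f^*-f,\qquad P_m=\BB_mf^*\in\cC_m.
\]

On an interval $I$, compare $\lambda\ge0$ with its Taylor polynomial of degree $r-2$. Equivalence of norms on polynomials of degree at most two gives
\[
\sup_I|\lambda'|\le C_0|I|^{-2}\int_I\lambda+C|I|^{r-2},
\]
with $C_0\ge1$ absolute. Put $L=C_0^{1/2}$. If $x-y\ge L\sigma$, apply this inequality to the subintervals of length $L\sigma$ at the two ends of $[y,x]$. We obtain $\sigma^2\{|W(x)|+|W(y)|\}\le\int_y^x\lambda+C\sigma^r$, and hence $f(y)-f(x)\le C\sigma^r$. Therefore
\begin{equation}\label{drop}
0\le R(x)\le C\sigma^r+\int_{(x-L\sigma)_+}^x(f')_-.
\end{equation}
Since $f'\ge-C\sigma^2$, we have $R\le C\sigma^3$. This settles $r=3$.

For $r=4$, we claim that $\|(f')_-\|^2\le C\sigma^5$. The two end intervals of length $\sigma$ contribute at most $C\sigma^5$. Let $y\in[\sigma,1-\sigma]$ satisfy $f'(y)<0$, and put $\kappa=|\lambda''(y)|+\sigma$. The inequalities $\lambda(y\pm\sigma)\ge0$ and $f'(y)<0$ give, respectively,
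\[
\sigma|\lambda'(y)|\le\lambda(y)+C\sigma^2\kappa,\qquad
\lambda(y)\le\sigma^2\{|\lambda'(y)|+\kappa\}.
\]
It follows that $|\lambda'(y)|\le C\sigma\kappa$ and $(f')_-(y)\le C\sigma^2\kappa$. Points with $|\lambda''|\le\sigma$ thus contribute $O(\sigma^6)$.

For dyadic $t\in[\sigma/2,B]$, consider the set
\[
A_t=\{t<|\lambda''|\le2t,\ |\lambda'|\le C\sigma t\}.
\]
Divide $[0,1]$ into $O(1/t)$ intervals of length at most $t/(2B)$. On any interval that meets $A_t$, the function $\lambda''$ has constant sign and modulus at least $t/2$. The part of $A_t$ in that interval therefore has measure $O(\sigma)$, so $|A_t|\le C\sigma/t$. The remaining contribution is at most $C\sum_t\sigma^4t^2\sigma/t\le C\sigma^5$, proving the claim.

Jensen's inequality, \eqref{drop} and the Cauchy--Schwarz inequality now give
\[
\|\BB_mR\|^2\le\frac1{m+1}\sum_kR(k/m)^2\le C\sigma^8+C\sigma^2\|(f')_-\|^2\le C\sigma^7.
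\]
Here we used that each point lies in $O(m\sigma)$ of the intervals $[k/m-L\sigma,k/m]$. This proves the upper bounds.
\end{proof}

We record some properties of the approximant $P_m$ to $\Lambda_0$. Its coefficients satisfy $\phi_k=\Lambda_0(k/m)+O(\sigma)$, and
\begin{equation}\label{Pm}
\|P_m-\Lambda_0\|\le Cb_m,\qquad \|P_m-\Lambda_0\|_\infty\le C\sigma.
\end{equation}
If $r\ge2$, then $\Lambda_0'\ge1/(2B)$ on some interval $I_0$ of length $1/(2B^2)$. In the corrected construction $W$ is Lipschitz and $0\le R\le C\sigma^3$. So for both constructions,
\begin{equation}\label{slack}
\phi_{k+1}-\phi_k\ge c/m\quad\text{whenever }[k/m,(k+1)/m]\subset I_0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
We first bound the likelihood from above. Let $\Lambda$ be nonnegative and nondecreasing, and let $g$ be a member of $\cG_n$ minus its mean. Since $\pi_\theta\le\pi_{(\Lambda,\bar g)}+\zeta(g)$ and $\log x\le2\log\{(1+x)/2\}$,
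\[
\log\frac{\pi_\theta}{\pi_0}\le\Phi_\theta:=2\log\frac{\pi_0+\pi_{(\Lambda,\bar g)}+\zeta(g)}{2\pi_0}.
\]
Pinsker's inequality and (A2) give $\PP w\Phi_\theta\le-cH^2+C\E\zeta(g)$, where
\[
H^2=\iint\big[S\{\Lambda(x)e^{\bar g(z)}\}-S\{\Lambda_0(x)e^{g_0(z)}\}\big]^2dx\,dP_Z(z).
\]
Let $A=\min(\Lambda/\Lambda_0,e^{2D}+1)$. As $S$ is strictly decreasing with nonzero derivative,
\[
H^2\ge c\iint\{A(x)-e^{g_0(z)-\bar g(z)}\}^2dx\,dP_Z(z).
\]
Consequently $\|\tau(\Lambda)-\tau(\Lambda_0)\|\le C\|A-1\|\le C(H+\|g-g_0\|)$. If $\cG_n$ is bounded, then $\zeta(g)=0$ and $H^2\ge c\operatorname{Var}(e^{g_0-g})\ge c\|g-g_0\|^2$, because $g-g_0$ is bounded and centered. Put $\Delta=0$ if $\cG_n$ is bounded, and $\Delta=\|g-g_0\|$ otherwise. In both cases,
\begin{equation}\label{curv}
\PP w\log(\pi_\theta/\pi_0)\le\PP w\Phi_\theta\le-c\bar d^{\,2}+C\Delta^2.
\end{equation}
Apply Lemma \ref{l3} to $w\Phi_\theta$. With high probability, for all $m\le n$ and all such $\theta$ with $\Lambda\in\cC_m$,
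\begin{align}
F_n(\theta)&\le-c\bar d^{\,2}+C(\Delta^2+n^{-2/3}+\eps_n^2),\label{I}\\
F_n(\theta)&\le-c\bar d^{\,2}+C\Delta^2+C(v_{n,m}+\eps_n)(d+\eps_n)\qquad\text{if }d\le n.\label{II}
\end{align}

(i) By \eqref{max}, \eqref{Pm} and Lemma \ref{l4}(a), with high probability $F_n(\hat\theta_m)\ge-C(b_m^2+\eps_n^2)$ for all $m_0\le m\le n$. Evaluate $d$, $\bar d$ and $\Delta$ at $\hat\theta_m$, and suppose that
\begin{equation}\label{range}
m_0\le m\le\min(n^{2/3},\eps_n^{-2},\Delta^{-2}).
\end{equation}
Then \eqref{I} gives $\bar d^{\,2}\le C/m$. By monotonicity, $\hat\Lambda_m(1-C_1/m)\le2B$ for some constant $C_1$. Nonnegative coefficients imply $\hat\Lambda_m(x)\ge x^m\hat\Lambda_m(1)$, so $\hat\Lambda_m(1)\le C$. It follows that $d\le C(\bar d+\Delta)$. Using \eqref{II}, we conclude that under \eqref{range},
\begin{equation}\label{up}
\|\hat\Lambda_m\|_\infty\le C,\qquad d\le C(b_m+v_{n,m}+\eps_n+\Delta).
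\end{equation}
Part (i) is the case $\Delta=0$.

(ii) The bound $d\ge E_m(\Lambda_0)$ holds because $\hat\Lambda_m\in\cC_m$. For the other bound we compare the likelihood near the truth with that of a competitor fitted to the noise. This strategy is familiar from Birg\'e and Massart (1993) and Chatterjee (2014). We may assume $d\le n$. By Lemma \ref{l4}(b), \eqref{max}, \eqref{II} and $\Delta\le d$,
\[
cv_{n,m}^2-C(b_m^2+\eps_n^2)\le Cd^2+C(v_{n,m}+\eps_n)(d+\eps_n).
\]
Solving this quadratic inequality gives $v_{n,m}\le C(d+b_m+\eps_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Take $r=4$ and $m_*=(n/\sqrt{\log n})^{1/4}$, so that $b_{m_*}=v_{n,m_*}=R_n$. The upper bound is Theorem \ref{th2}(i). For the lower bound, take $\nu_1=0.2$, $\nu_2=0.65$ and a large constant $A$.

If $m\le Am_*$, Theorem \ref{th1}(ii) and the nesting of the cones give $d\ge cA^{-7/4}R_n$. If $Am_*<m\le n^{0.65}$, Theorem \ref{th2}(ii) gives $d\ge(cA^{1/4}-2C)R_n\ge R_n$.

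If $n^{0.65}<m\le n$, the competitor of Lemma \ref{l4}(b) at degree $\lfloor n^{0.65}\rfloor$ belongs to $\cC_m$. Hence $F_n(\hat\theta_m)\ge cn^{-0.675}$. If $d\le R_n$, then \eqref{II} would give
\[
F_n(\hat\theta_m)\le Cv_{n,n}R_n\le Cn^{-0.6875}\log n,
\]
a contradiction. The events used above are simultaneous in $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
DeVore (1977) shows that, for $J>r$, a nondecreasing $\Lambda_0\in C^r[0,1]$ is uniformly within $C_r\|\Lambda_0^{(r)}\|_\infty J^{-r}$ of a nondecreasing polynomial of degree at most $J$. For large $J$ this polynomial belongs to the new sieve. Lemma \ref{l4}(a) gives $F_n(\hat\theta)\ge-C(J^{-2r}+\eps_n^2)$. The normalized parameters are uniformly bounded, so $\bar d\asymp d$. By \eqref{curv} and the last assertion of Lemma \ref{l3}, inequality \eqref{II} holds with $\Delta=0$ and with $(J/n)^{1/2}$ in place of $v_{n,m}$. Thus $d\le C\{J^{-r}+(J/n)^{1/2}+\eps_n\}$.
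\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Conditions (A1)--(A4) hold with $\eps_n=n^{-1/3}\log^2n$ and $g_n=0$.

We first show that $\cG_n$ approximates differences of monotone functions. Let $q:[0,1]\to[0,1]$ be nondecreasing and $N=\lfloor n^{1/3}/\log n\rfloor$. Then $q$ is within $1/N$, almost everywhere, of $N^{-1}\sum_{i\le N}1(x>x_i)$ for some $x_i\in[0,1]$. With $x_i'=\min(x_i+N^{-2},1)$, the function
\[
N\sum_{i\le N}\{(x-x_i)_+-(x-x_i')_+\}
\]
takes values in $[0,1]$ and is within $2/N$ of $q$ in $L^2$. A network computes it by forming the sum, copying it $N$ times, and adding the copies. Further layers pass the nonnegative result unchanged. This uses width $O(N)$ and $O(N+\log n)$ nonzero parameters, all bounded by one. Hence any difference of two such functions $q$ is within $\eps_n$, in $L^2$, of some $\psi\in\cG_n$ with $\|\psi\|_\infty\le1$.

We may assume $E_m(\Lambda_0)\ge\eps_n$ and $\|\hat g_m\|\le b_m$, since otherwise the assertion is immediate from Theorem \ref{th1}(i). As $b_m\le1/m$, we then have $m\le C/\eps_n$ and $v_{n,m}\le\eps_n$, and \eqref{range} holds. By \eqref{up}, $\hat\Lambda_m\le C$ and $\|\hat\Lambda_m-\Lambda_0\|\le C/m$. In particular $\int\hat\Lambda_m\le2B$ and $\hat\Lambda_m(C/m^2)\ge1/(2B)$. Also $\hat\Lambda_m'\le m\hat\Lambda_m(1)\le Cm$, so $\hat\Lambda_m\ge c$ on $[0,1]$.

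Let $Y=1(T\le U)$, $q=\hat\Lambda_m/(1+\hat\Lambda_m)$, $\mu=\Lambda_0/(1+\Lambda_0)-q$ and $t=\|\mu\|$. Then $t\asymp\|\hat\Lambda_m-\Lambda_0\|\ge E_m(\Lambda_0)$. The logistic log-likelihood has second derivative in $[-1/4,0]$, and $\pi_{(\hat\Lambda_m,0)}\ge c$. Hence for every $g$,
\[
\{Y-q(U)\}g-\frac{g^2}8\le\log\frac{\pi_{(\hat\Lambda_m,g)}}{\pi_{(\hat\Lambda_m,0)}}\le\{Y-q(U)\}\bar g+C\zeta(g).
\]
For fixed $q$ and $f$ we have $\PP w\{Y-q(U)\}f(Z)=\E\mu(U)f(Z)$. The design gives
\[
\E\mu(U)\mu(Z)=\tfrac12t^2+\tfrac12\Big(\int\mu\Big)^2\ge\tfrac12t^2.
\]
Choose $\psi$ as above with $\|\psi-\mu\|\le\eps_n$, so that $\bar\psi=\psi$. Apply Lemma \ref{l3}(b) to $w[\{Y-q(U)\}\bar g-\bar g^2/8]$ and to $w[\{Y-q(U)\}\bar g+C\zeta(g)]$. With $u=\|\hat g_m\|$, we obtain
\begin{align*}
F_n(\hat\Lambda_m,\psi)-F_n(\hat\Lambda_m,0)&\ge t^2/4-C\eps_n(t+\eps_n),\\
F_n(\hat\theta_m)-F_n(\hat\Lambda_m,0)&\le tu+Cu^2+C\eps_n(t+u+\eps_n).
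\end{align*}
By \eqref{max}, these inequalities imply $t\le C(u+\eps_n)$, as required.
\end{proof}

The following lemmas were used above. The first shows that a fitted hazard cannot follow a zero on the scale $m^{-1/2}$.

\begin{lemma}\label{l1}
Let $\varphi(y)$ be $y^3$ or $y-\sin y$. There is $c>0$ such that, for all $m\ge64$, $x_0\in[1/4,3/4]$, $a\in\mathbb R$, $A>0$ and $P\in\cC_m$,
\[
\int_{x_0-\sigma}^{x_0+\sigma}\big[P(x)-a-A\varphi\{(x-x_0)/\sigma\}\big]^2dx\ge cA^2\sigma.
\]
\end{lemma}

\begin{proof}
Put $Q(y)=\{P(x_0+\sigma y)-a\}/A$ on $[-1,1]$. The derivative $P'$ is a nonnegative combination of the $B_{k,m-1}$. On $[1/8,7/8]$,
\[
(\log B_{k,m-1})''(x)=-\frac k{x^2}-\frac{m-1-k}{(1-x)^2}\ge-64m.
\]
Thus each function $f(y)=e^{32y^2}B_{k,m-1}\{x_0+\sigma(y+t)\}$ is log-convex where $|y+t|\le1$. The inequality $f\{(y+y')/2\}^2\le f(y)f(y')$ is preserved by nonnegative sums and integrals, by Cauchy--Schwarz. It therefore holds for $f(y)=e^{32y^2}\{Q(y+h)-Q(y)\}$ on $(-1,1-h)$, for each $h\in(0,1)$.

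If the lemma were false, a sequence of such functions $Q$ would converge to $\varphi$ in $L^2[-1,1]$. They are monotone and $\varphi$ is continuous, so convergence would be pointwise on $(-1,1)$. Pass to the limit, divide by $h^2$, and let $h\downarrow0$. The inequality then holds for $f(y)=e^{32y^2}\varphi'(y)$. As $\varphi'(0)=0$, taking $y'=0$ forces $\varphi'=0$ on $(-1/2,1/2)$, which is false.
\end{proof}

\begin{lemma}\label{l2}
If $|\phi_k|\le M$ for all $k$, then $P=\sum_k\phi_kB_{k,m}$ is uniformly within $2Mm\exp\{-J^2/(2m)\}$ of a polynomial of degree at most $J$.
\end{lemma}

\begin{proof}
Write $P(\sin^2t)=\sum_{j=0}^mc_j\cos(2jt)$. If $t$ has imaginary part $y$, then
\[
|P(\sin^2t)|\le M(|\sin t|^2+|\cos t|^2)^m=M\cosh^m(2y)\le Me^{2my^2}.
\]
Shifting the contour in the formula for $c_j$ by $j/(2m)$ gives $|c_j|\le2Me^{-j^2/(2m)}$. Now discard the terms with $j>J$, noting that $\cos(2jt)$ is a polynomial of degree $j$ in $\sin^2t$.
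\end{proof}

\begin{lemma}\label{l3}
Let $\Gamma_\theta$ be a function of one subject's data and of $\tau\{\Lambda(U_1)\},\dots,\tau\{\Lambda(U_K)\},\bar g(Z)$. Suppose it is uniformly Lipschitz in the latter arguments and $\Gamma_{\theta_0}=0$. Put $t_n=n^{-1/3}+\eps_n$. With high probability, for all $m\le n$, $\Lambda\in\cC_m$, and $g$ in $\cG_n$ or its centered version,
\begin{enumerate}
\item[(a)] $|(\PP_n-\PP)\Gamma_\theta|\le Ct_n(\bar d+t_n)$;
\item[(b)] $|(\PP_n-\PP)\Gamma_\theta|\le C(v_{n,m}+\eps_n)(d+\eps_n)$ if $d\le n$.
\end{enumerate}
For a given $J\ge1$, part (b) also holds over nonnegative nondecreasing polynomials of degree at most $J$, with $(J/n)^{1/2}$ in place of $v_{n,m}$.
\end{lemma}

\begin{proof}
The functions $\Gamma_\theta$ are uniformly bounded, and $\PP\Gamma_\theta^2\le C\bar d^{\,2}$. We adjoin $\theta_0$ to each class below. Maurer's (2016) inequality states that, for $L$-Lipschitz functions $h_i$ and independent random signs,
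\[
\E\sup_f\sum_ie_ih_i(f_i)\le\sqrt2L\,\E\sup_f\sum_{i,k}e_{ik}f_{ik}.
\]
After symmetrization, it is therefore enough to bound the Rademacher averages of the covariate and baseline arguments separately.

Over $\|\bar g-g_0\|\le\delta$ with $\delta\ge\eps_n$, the covariate average is at most $C\delta\eps_n$. This follows from the net in (A4) and Bernstein's maximal inequality.

For (a), the functions $\tau(\Lambda)$ are monotone and bounded, so their $L^2$ bracketing entropy at radius $u$ is at most $C/u$. The bracketing maximal inequality bounds their average over $\bar d\le\delta$ by $C\{(\delta/n)^{1/2}+(n\delta)^{-1}\}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2). For $\delta\ge t_n$, this is at most $C\delta n^{-1/3}$.

For (b), let $\eps_n\le\delta\le2n$ and $d\le\delta$. The coefficients of $\Lambda$ are at most $(m+1)\int\Lambda\le Cn^2$. Apply Lemma \ref{l2} with $J=\lceil4\sqrt{m\log n}\rceil$. It places $\Lambda-\Lambda_0$ uniformly within $Cn^{-5}$ of the span of $\Lambda_0$ and the polynomials of degree at most $J$. Since $\tau$ is Lipschitz, we may use $\Lambda(U_k)$ as the arguments in Maurer's inequality. Expand in an orthonormal basis of this span. Cauchy--Schwarz and (A2) bound the average by $C\delta(J/n)^{1/2}\le C\delta v_{n,m}$. For polynomials of degree at most $J$, the same calculation applies directly.

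By Bousquet's (2002) inequality, with probability at least $1-n^{-3}$ each supremum is at most twice its mean plus $C\{\delta(\log n/n)^{1/2}+\log n/n\}$. This extra term is at most $C\delta\eps_n$. A union bound over $m\le n$ and the $O(\log n)$ dyadic values of $\delta$ completes the proof.
\end{proof}

\begin{lemma}\label{l4}
(a) If $P$ is a fixed nondecreasing function and $\|P-\Lambda_0\|_\infty\le c$, then $F_n(P,g_n)\ge-C(\|P-\Lambda_0\|^2+\eps_n^2)$ with probability at least $1-n^{-2}$.

(b) Let $r\ge2$ and $0<\nu_1<\nu_2<2/3$. With high probability, for every $m\in[n^{\nu_1},n^{\nu_2}]$ there is $\Lambda\in\cC_m$ with $\Lambda\le2B$ and
\[
F_n(\Lambda,g_n)\ge cv_{n,m}^2-C(b_m^2+\eps_n^2).
\]
\end{lemma}

\begin{proof}
For a direction $u=(h,f)$, let $\dot\ell(u)$ be the derivative of $\log\pi_\theta$ at $\theta_0$, and put $Q(u)=\sum_kh(U_k)^2+f(Z)^2$. Then $\PP w\dot\ell(u)=0$ and $\dot\ell(u)^2\le CQ(u)$. Since $\pi_0\ge c$, Taylor's formula gives
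\begin{equation}\label{taylor}
F_n(\theta_0+u)\ge\PP_nw\dot\ell(u)-C\PP_nQ(u)
\end{equation}
whenever $u$ is small in supremum norm. Take $u_0=(P-\Lambda_0,g_n-g_0)$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{fixed}
|\PP_nw\dot\ell(u_0)|+\PP_nQ(u_0)\le C(\|P-\Lambda_0\|^2+\eps_n^2).
\end{equation}
This proves (a).

For (b), the cones are nested, so it suffices to treat powers of two in $[n^{\nu_1}/2,n^{\nu_2}]$. We show that the failure probability for each is $O(n^{-c})$.

\emph{Directions.} Fix $\alpha\in(0,1/8]$ with $\nu_2(3/4+\alpha)<1/2$. Let $J=\lfloor(8\alpha m\log m)^{1/2}/(2\pi)\rfloor$, so that $J/n\asymp v_{n,m}^2$. Let $\chi$ be the tent function of height one on the middle half of $I_0$. For $1\le j\le J$ and $\omega_j=2\pi j$, define
\[
A_j(x)=\chi(x)\exp\Big\{\frac{\omega_j^2x(1-x)}{2m}\Big\},\qquad
f_j(x)=A_j(x)\cos(\omega_jx),\qquad h_j=\BB_mf_j.
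\]
The Lipschitz constants of $A_j$ and $f_j$ are at most $Cm^\alpha\log m$ and $Cm^\alpha J$, respectively. If $mV$ is binomial with parameters $(m,x)$, then $\E|V-x|\le\sigma$ and
\[
\E e^{i\omega_jV}=(1-x+xe^{i\omega_j/m})^m
=\exp\Big\{i\omega_jx-\frac{\omega_j^2x(1-x)}{2m}+O\Big(\frac{\omega_j^3}{m^2}\Big)\Big\}.
\]
Replacing $A_j(V)$ by $A_j(x)$ in $h_j(x)=\E f_j(V)$ therefore gives
\[
\sup_x|h_j(x)-\chi(x)\cos(\omega_jx)|\le Cm^{-1/3}.
\]
The cosines are orthogonal and $\sqrt J\,m^{-1/3}\to0$. It follows that
\begin{equation}\label{riesz}
\|h_j\|_\infty\le C,\qquad\|h_j\|\ge c,\qquad\Big\|\sum_ja_jh_j\Big\|\le C|a|\quad(a\in\mathbb R^J).
\end{equation}

\emph{Scores.} Let $\dot S_k$ be the derivative of $S_k$ in the direction $(h,0)$. Then $\dot S_0=\dot S_{K+1}=0$, and $|\dot S_k|\asymp|h(U_k)|$ for $1\le k\le K$. Hence
\[
\PP\{w\dot\ell(h,0)\}^2\ge\E\sum_{k=1}^{K+1}\frac{(\dot S_{k-1}-\dot S_k)^2}{S_{k-1}-S_k}\ge c\|h\|^2.
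\]
Put $X=(w\dot\ell(h_j,0))_{j\le J}$ and $\xi=\PP_nX$. The vector $X$ has mean zero and bounded coordinates. By \eqref{riesz}, its covariance $\Sigma$ has operator norm at most $C$ and trace at least $cJ$. Thus
\[
\E|\xi|^2\ge cJ/n,\qquad
\operatorname{Var}|\xi|^2\le2n^{-2}\operatorname{tr}\Sigma^2+n^{-3}\E|X|^4\le CJ/n^2.
\]
By Chebyshev's inequality, $|\xi|^2\ge cJ/n$ with probability $1-O(1/J)$.

The matrix with entries $\PP_n\sum_kh_j(U_k)h_{j'}(U_k)$ has expected squared Frobenius distance $O(J^2/n)$ from its mean. So with probability $1-O(J^2/n)$, we have $\PP_nQ(\sum_ja_jh_j,0)\le C|a|^2$ for all $a$.

\emph{The competitor.} For a small constant $\beta>0$, set $\Lambda=P_m+\beta\sum_j\xi_jh_j$. The added term changes the $k$th coefficient increment by $\beta\xi^\top z_k/m$, where
\[
z_k=\big(m[f_j\{(k+1)/m\}-f_j(k/m)]\big)_{j\le J},\qquad|z_k|\le Cm^\alpha J^{3/2}.
\]
The variable $X^\top z_k$ has variance at most $C|z_k|^2$ and is bounded by $C\sqrt J|z_k|$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
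\[
\max_k|\xi^\top z_k|\le Cm^\alpha J^{3/2}(\log n/n)^{1/2}=o(1),
\]
where the last step uses the choice of $\alpha$. Moreover, $z_k=0$ unless $[k/m,(k+1)/m]\subset I_0$. By \eqref{slack}, the coefficients of $\Lambda$ remain ordered. Since $f_j(0)=0$, they differ from those of $P_m$ by $o(1)$ uniformly. Thus $\Lambda\in\cC_m$, $\Lambda\le2B$ and $\|\Lambda-\Lambda_0\|_\infty=o(1)$.

Finally, \eqref{taylor}, \eqref{fixed} with $P=P_m$, and \eqref{Pm} give
\[
F_n(\Lambda,g_n)\ge(\beta-C\beta^2)|\xi|^2-C(b_m^2+\eps_n^2).
\]
For small $\beta$, the first term is at least $cJ/n\ge cv_{n,m}^2$.
\end{proof}

\end{document}
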